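# The Price of Not Knowing the Customer Segments: Exact Asymptotic Bayes Regret of Dynamic Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer personalizes assortments for $I$ customer profiles that fall into unknown clusters with identical preferences. Bernstein, Modaresi and Sauré proposed learning the clusters with a Dirichlet process prior. As an analytical proxy, they used a semi-oracle that is told the clusters. We determine the leading $\ln^2T$ term of the optimal Bayes regret in their model as the horizon $T$ grows, with $I$, the number of products $N$ and the display capacity $C<N$ fixed. Demand is independent across products, or multinomial logit with prices that are all equal or all distinct. The base measure has a continuous positive density on a box.

The answer changes sharply with capacity. For $C\ge2$, not knowing the clusters costs nothing to first order, and exact posterior sampling matches the semi-oracle. For $C=1$, it multiplies the regret of a cluster of $m\ge2$ profiles by $1+(m-2)^2/((N+4)m-4)$. Under the Dirichlet process, the optimal coefficient therefore grows logarithmically in $I$ with two display slots and linearly with one. With one slot and uniform arrivals, posterior sampling pays the same factor with $6$ in place of $N+4$. A policy that shows inferior products in order to verify the clusters closes the gap. Finally, averaging over clusterings instead of sampling one incurs regret at least $T^{1/2-1/I-o(1)}$ when $C=1$, $I\ge3$, prices are equal and demand is independent.

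**Keywords:** Assortment Personalization, Dynamic Clustering, Dirichlet Process, Thompson Sampling, Bayes Regret

## 1 Introduction

**Motivation and Objective.** Pooling transactions across similar customers speeds up learning, but the retailer must infer who is similar from those same transactions. Bernstein, Modaresi and Sauré (2017), henceforth BMS, address this with a dynamic clustering policy that maintains a posterior over mappings of profiles to clusters. Their evidence for the policy is numerical. They regard it as analytically intractable, and study instead a semi-oracle that knows the mapping and displays one product.

This leaves two questions open. How much of the semi-oracle's advantage is available to a retailer who must learn the mapping? Does dynamic clustering collect all that is available? We answer both to first order in the horizon.

**Model.** We use the model and the prior of BMS, with exact posterior computation. Section 3 states the regularity conditions on the base measure and the prices. Regret is averaged over the prior, so the lower bounds apply to every policy, without a consistency assumption. All limits hold $I$, $N$ and $C$ fixed.

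**Main Contributions.** Let $\Lambda\ln^2T$ be the leading term of the optimal regret for a single profile.

*With two or more slots, the mapping is free to first order.* The optimal coefficient is $\Lambda$ times the expected number of clusters. Posterior sampling attains it for any positive arrival probabilities (Theorem 1).

*With one slot, the mapping has an exact price.* Each profile must do some of its own exploration, because it may only appear to belong to its cluster. No policy has a coefficient below $\Lambda I/(N+4)$, however few clusters the prior expects (Theorem 2). In the single-product setting, the semi-oracle can thus understate the achievable regret by an arbitrarily large factor.

*It pays to verify clusters with inferior products.* With one slot, uniform arrivals, $I,N\ge3$ and $\Lambda>0$, posterior sampling is suboptimal, and we compute its coefficient. The optimum is attained by also showing each profile products already known to be inferior, at a square-root rate (Theorem 2).

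*Averaging over mappings can be costly.* BMS describe two ways to combine clustering with Thompson sampling and prefer the one that averages over mappings. With one slot, equal prices, independent demand and $I\ge3$, that version has polynomial regret (Theorem 3).

**Organization of the Paper.** Section 2 discusses earlier work. Sections 3 and 4 define the model and the policies. Section 5 states and explains the results, and Section 6 concludes. Appendix A contains the proofs. Appendix B extends the single-slot policy to unequal arrival probabilities.

## 2 Literature Review

**Bandits with Unknown Clusters.** Gentile et al. (2014) and Maillard and Mannor (2014) study users grouped into latent clusters. For one product per period, Pal et al. (2023) and Lee et al. (2023) obtain worst-case bounds that are additive in the numbers of users and products. Lu and Zhang (2026) reach the minimax rate up to logarithmic factors. These bounds are of order $\sqrt T$ and describe the hardest instance for each horizon. We ask for the exact cost of learning the clusters under a fixed prior, and for its dependence on capacity.

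**Bayes Regret.** Lai (1987) showed that the optimal Bayes regret of a classical bandit with a regular prior density is a constant times $\ln^2T$. Kaufmann (2018) revisits this result, and Atsidakou et al. (2023) give finite-time bounds of the same order. We borrow Lai's idea of integrating over nearly tied actions, and our known-mapping benchmark (Proposition 1) is the assortment analogue of his theorem. A clustering prior has no joint density, since it mixes subspaces of different dimensions. The new effects come from this feature.

We also use the fact that the true instance and a posterior sample are conditionally identically distributed, as in Russo and Van Roy (2014). Hong et al. (2022) use it to obtain $\sqrt T$-type bounds for mixture priors.

**Model Selection and Informative Actions.** A posterior penalizes each unnecessary parameter by roughly the square root of its sample size (Schwarz 1978). Here those sample sizes are decisions, so the retailer controls the penalty. That optimal exploration may use inferior actions, and that Thompson sampling may fail to do so, is known for structured bandits (Graves and Lai 1997, Lattimore and Szepesvári 2017). In our setting, inferior products help by increasing the penalty on splitting a cluster. To our knowledge, neither the optimal Bayes regret under a clustering prior nor the regret of the BMS policies has been determined before.

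## 3 Model and Preliminaries

**Problem Definition.** Product $j\in\{1,\dots,N\}$ has price $r_j>0$. In each period $t\le T$, a customer of profile $i_t$ arrives. Arrivals are independent, and profile $i$ has probability $p_i>0$. The retailer observes $i_t$, offers a nonempty set $S_t$ of at most $C$ products, where $1\le C<N$, and observes the purchases.

**Demand Model.** Profile $i$ has a preference vector $\theta^i\in\Theta=[a,b]^N$. We allow either of two models.

- *Independent demand.* Each offered product $j$ is bought independently with probability $\theta_j$. Here $0\le a<b\le1$, and prices are arbitrary.
- *Multinomial logit (MNL) demand.* The customer buys $j\in S$ with probability $\theta_j/(1+\sum_{v\in S}\theta_v)$, and otherwise buys nothing. Here $0<a<b<\infty$, and prices are all equal or pairwise distinct.

Write $P_S(\cdot\mid\theta)$ for the outcome distribution and $R_S(\theta)$ for the expected revenue. Let $S^*(\theta)$ be the optimal assortment, which is unique for almost every $\theta$. The gap of $S$ is $\Delta_S(\theta)=R_{S^*(\theta)}(\theta)-R_S(\theta)$.

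**Market Heterogeneity (Clusters).** A mapping $M$ is a partition of the profiles into $|M|$ clusters. The prior gives every mapping positive probability. Given $M$, each cluster independently draws one preference vector from a base measure $H_0$, whose density $h$ is continuous and positive on $\Theta$. An *instance* $\omega$ consists of the mapping and these vectors.

The Dirichlet process $\mathrm{DP}(H_0,\alpha)$ is a prior of this form, with $\mathbb E|M|=\sum_{i=0}^{I-1}\alpha/(\alpha+i)$ (Antoniak 1974).

**Regret.** The Bayes regret of a policy $\pi$ is

$$\mathrm{BR}^\pi(T)=\mathbb E\sum_{t=1}^T\Delta_{S_t}(\theta^{i_t}).$$

Let $\mathrm{BR}^*(T)$ be its infimum over all policies, which may use the prior, the $p_i$ and $T$.

**The Single-Profile Constant.** A *swap pair* is an ordered pair of distinct assortments $S=U\cup\{l\}$ and $S'=U\cup\{j\}$ of size $C$. Let $\Gamma_{S,S'}$ be the set of interior vectors at which exactly these two assortments are optimal. It is parametrized by $\theta_{-j}$, the coordinates other than $j$.

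Let $g=\partial R_{S'}/\partial\theta_j$. Let $F$ be the Fisher information about $\theta_j$ in one offer of $S'$, with the other coordinates known. Define

$$\Lambda=\frac12\sum_{(S,S')}\int_{\Gamma_{S,S'}}\frac{h\,g}{F}\,d\theta_{-j}.$$

Under independent demand, $g/F=r_j\theta_j(1-\theta_j)$. Under MNL demand, $g/F=\theta_j(r_j-R_{S'})/(1-P_{S'}(j\mid\theta))$. For example, independent demand with unit prices and $H_0$ uniform on $[0,1]^N$ gives $\Lambda=C(N-C)/(2N+2)$. The theorems also hold when $\Lambda=0$, but comparisons between coefficients presume $\Lambda>0$.

## 4 Dynamic Clustering Policies

**Dynamic clustering by sampling (DC).** In each period, draw a mapping and its preference vectors from the posterior. Offer the assortment that is optimal for the arriving profile under this draw. This is Thompson sampling in the form described in Remark 1 of BMS.

**Audited dynamic clustering (ADC), for $C=1$.** Count how often each product has been offered to the arriving profile, and let $k^{(2)}$ be the second-largest count. If some count is below $\lfloor\sqrt{k^{(2)}}\rfloor$, offer such a product. We call this period an *audit*. Otherwise follow DC.

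**Dynamic clustering by averaging (AVG), for $C=1$, independent demand and equal prices.** For each mapping, draw the arriving profile's purchase probabilities from the posterior given that mapping. Average these draws, weighting each mapping by its posterior probability, and offer the product with the largest average. This is the rule in Section 4.4 of BMS, with the exact posterior in place of its Monte Carlo approximation.

None of these policies uses the horizon.

## 5 Value of Pooling Information

### 5.1 Benchmarks

Let $\mathrm{BR}^{\text{s-orc}}$ be the optimal regret of a retailer who is told the mapping. Let $\mathrm{BR}^{\text{d-int}}$ be the optimal regret among *data-intensive* policies, which serve each profile using only that profile's data.

**Proposition 1.** *Under the assumptions of Section 3, as $T\to\infty$,*

$$\frac{\mathrm{BR}^{\text{s-orc}}(T)}{\ln^2T}\to\Lambda\,\mathbb E|M|,\qquad \frac{\mathrm{BR}^{\text{d-int}}(T)}{\ln^2T}\to\Lambda I.$$

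### 5.2 Two or More Display Slots

**Theorem 1.** *Under the assumptions of Section 3, if $C\ge2$, then*

$$\lim_{T\to\infty}\frac{\mathrm{BR}^{*}(T)}{\ln^2T}=\lim_{T\to\infty}\frac{\mathrm{BR}^{\mathrm{DC}}(T)}{\ln^2T}=\Lambda\,\mathbb E|M|.$$

DC collects the full first-order value of pooling without knowing the number of clusters or the distance between them.

### 5.3 A Single Display Slot

For $\gamma\ge6$, define

$$\phi_\gamma(m)=1+\frac{(\max\{m-2,0\})^2}{\gamma m-4}.$$

**Theorem 2.** *Let $C=1$, under the assumptions of Section 3.*

*(i) For any positive arrival probabilities,*

$$\lim_{T\to\infty}\frac{\mathrm{BR}^{*}(T)}{\ln^2T}=\Lambda\,\mathbb E\sum_{K\in M}\phi_{N+4}(|K|).$$

*(ii) If $p_i=1/I$ for all $i$, then ADC attains this limit, while*

$$\lim_{T\to\infty}\frac{\mathrm{BR}^{\mathrm{DC}}(T)}{\ln^2T}=\Lambda\,\mathbb E\sum_{K\in M}\phi_{6}(|K|).$$

We have $m/\gamma\le\phi_\gamma(m)\le1+m/\gamma$. Under a Dirichlet process, as $I$ grows, the optimal coefficient is therefore asymptotic to $\Lambda I/(N+4)$ with one slot. With two or more slots, it is asymptotic to $\Lambda\alpha\ln I$.

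For illustration, take uniform arrivals and the values $I=42$, $N=19$, $\alpha=1$ from the BMS case study. The limiting coefficients, in units of $\Lambda$, are as follows.

| | Semi-oracle | Optimal | DC | Data-intensive |
|---|---|---|---|---|
| $C\ge2$ | 4.33 | 4.33 | 4.33 | 42 |
| $C=1$ | 4.33 | 5.65 | 9.55 | 42 |

The following heuristic explains the formulas. Regret comes mainly from clusters whose two best assortments have a gap $T^{-u}$ with $0<u<1/2$. Such a gap has prior probability about $T^{-u}$, and a persistent mistake costs $T^{1-u}$. The retailer must therefore push the posterior probability of a mistake down to $T^{2u-1}$.

Measure exploration in units that reduce this probability by a factor of $T$. Ruling out a mistake about the whole cluster takes $1-2u$ units, shared among its profiles. The retailer must also rule out that a single profile is a separate cluster that happens to look the same. Three kinds of evidence count against such a coincidence.

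- *Best products.* Each is observed about $T$ times. Agreement on all $C$ of them contributes a factor $T^{-C/2}$, which suffices when $C\ge2$.
- *The close competitor.* It is observed about $T^{2u}$ times and contributes $T^{-u}$.
- *Inferior products.* Each can be shown about $T^u$ times at negligible cost, and then contributes $T^{-u/2}$. Audits collect this evidence, and DC does not.

With $C=1$, each profile still needs $(1-\gamma u)/2$ units of its own, where $\gamma=N+4$ with audits and $\gamma=6$ without. Integrating the larger of the two requirements gives

$$4\int_0^{1/2}\max\Big\{1-2u,\ \frac{m(1-\gamma u)}2\Big\}\,du=\phi_\gamma(m).\tag{1}$$

To check (1), note that the first term dominates when $m\le2$. When $m\ge3$, the second exceeds it on a triangle of height $(m-2)/2$ and base $(m-2)/(\gamma m-4)$.

### 5.4 Sampling versus Averaging

**Theorem 3.** *Under the assumptions of Section 3, let $C=1$ and $I\ge3$, with independent demand and equal prices. Then*

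$$\liminf_{T\to\infty}\frac{\ln \mathrm{BR}^{\mathrm{AVG}}(T)}{\ln T}\ge\frac12-\frac1I.$$

DC occasionally draws an unlikely mapping and acts on it, which supplies the exploration each profile needs. Under AVG, an unlikely mapping barely moves the index, so this exploration does not occur.

## 6 Conclusion

Display capacity decides whether learning the customer segments has a first-order cost. With at least two slots, ordinary sales provide enough evidence about the segments. With one slot, part of the value of pooling is unavoidably lost, and deliberate verification reduces the loss.

These results concern long horizons and exact posteriors. The error terms are not uniform in $I$ and $N$, so the theorems do not rank policies at the short horizons of the BMS case study. Finite-horizon guarantees and the effect of Monte Carlo error remain open.

# Appendix

## A Proofs

The constants $A,c>0$ may change from line to line. They depend on the model and, for a convergent sequence of instances, on its limit. They never depend on $T$. Terms $o(1)$ are deterministic and uniform in $t\le T+1$.

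Let $\Pi_t$ be the posterior before period $t$. Let $k_t(i,S)$ count the earlier offers of $S$ to profile $i$, and put $n_t(i,v)=\sum_{S\ni v}k_t(i,S)$. For a set of profiles, these counts are summed. Define

$$\kappa_S(\theta,\theta')=\min\{1,\ \mathrm{KL}(P_S(\cdot\mid\theta),P_S(\cdot\mid\theta'))\}.$$

In both demand models, the subvector $\theta_S$ and the distribution $P_S(\cdot\mid\theta)$ are Lipschitz functions of each other. Pinsker's inequality thus gives $\kappa_S(\theta,\theta')\ge c|\theta_S-\theta'_S|^2$.

### A.1 Near Ties

Call $S'$ *adjacent* at $\theta$ if it is the second-best assortment and either forms a swap pair with $S^*(\theta)$ or, under MNL demand, differs from it by adding or removing one product.

**Lemma 1.** *For every $S'$ and $x>0$,*

$$H_0(0<\Delta_{S'}\le x)\le Ax,\qquad H_0(0<\Delta_{S'}\le x,\ S'\text{ not adjacent})\le Ax^2.$$

*There is $x_0>0$ such that, if $(S,S')$ is a swap pair, $S$ is optimal and $\Delta_{S'}\le x_0$, then $\partial_lR_S\ge c$ and $\partial_jR_{S'}\ge c$. The vectors at which a swap pair and a third assortment are all optimal lie in finitely many manifolds of codimension two.*

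*Proof.* It suffices to treat small $x$. Define scores $s_v=r_v\theta_v$ under independent demand. Under MNL demand, follow Rusmevichientong et al. (2010) and put $s_v=\theta_v(r_v-R_{S^*})$.

The difference $\sum_{S^*}s_v-\sum_{S'}s_v$ equals $\Delta_{S'}$ in the first model and $(1+\sum_{S'}\theta_v)\Delta_{S'}$ in the second. Hence $S^*$ maximizes the total score. If $\lambda$ is the positive part of the $C$-th largest score, this difference also equals

$$\sum_{v\in S^*\triangle S'}|s_v-\lambda|+\lambda(C-|S'|).$$

Thus $\Delta_{S'}\le x$ places every score in $S^*\triangle S'$ within $Ax$ of $\lambda$. If $\lambda>Ax$, all assortments with gap at most $x$ have size $C$. Two scores then lie within $Ax$ of $\lambda$, and three do if $S'$ is not adjacent.

Under independent demand, $\lambda\le Ax$ forces two scores below $Ax$, because $C<N$. The scores have a bounded joint density, and all claims follow.

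Under MNL demand, the assumption on prices gives $c_0>0$ such that at most one score lies in $[-2c_0,2c_0]$. Suppose $\lambda\le c_0$. Then $S^*\triangle S'$ can only be that one product $v$. So $S'$ is adjacent, $\lambda\le Ax$, and $|R_{S^*}-r_v|\le Ax$. This has probability $O(x)$, because $\theta\cdot\nabla R_S\ge c$ for every $S$.

Suppose $\lambda>c_0$. The two or three scores near $\lambda$ exceed $c_0/2$, so their products have $r_v-R_{S^*}\ge c$. This gives the derivative bounds. Now hold the set $S^*$ fixed, vary only these coordinates, and put $y_v=(r_v-R_{S^*})\,d\theta_v$. If the $y_v$ with $v\in S^*$ sum to zero, then $dR_{S^*}=0$ and $ds_v=y_v$. Adding a common constant to the $y_v$ meets this constraint without changing their differences. The map from $\theta$ to the score differences is therefore a submersion on the relevant compact set. This gives the probabilities $O(x)$ and $O(x^2)$, and the last claim. ∎

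**Local sequences.** Fix a mapping $M$, a cluster $K\in M$ of size $m$, and a swap pair $(S,S')$. Put $G=R_S-R_{S'}$. Consider the vectors $\theta^K$ at which $S$ is best, $S'$ is second best, and $\Delta:=G(\theta^K)\le x_0$. Along any $\theta_j$-line that meets this region, $G$ is strictly decreasing. Writing $\Delta=T^{-u}$ gives

$$h\,d\theta=\frac hg\,\Delta\ln T\;du\,d\theta_{-j}.\tag{A.1}$$

Fix $u$ and $\theta_{-j}$, and let $T\to\infty$. At any limit point of the corresponding vectors, both $S$ and $S'$ are optimal. By Lemma 1, that point is on the boundary, or has a third optimal assortment, only for a null set of $\theta_{-j}$. For almost every $\theta_{-j}$, therefore, either the region eventually contains no vector with these coordinates, or it eventually contains one that converges to a point $\theta^0\in\Gamma_{S,S'}$.

In the second case, take $u\in(0,1/2)$ and hold the other clusters' vectors fixed. Outside a null set, the limiting vectors are interior and distinct clusters differ in every coordinate. We call the resulting instances $\omega_T$ a *local sequence*. Along it, evaluate $g$ and $F$ at $\theta^0$ and define

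$$D=\frac{F\Delta^2}{2g^2},\qquad x_B(t)=\frac{D\,k_t(B,S')}{\ln T}\quad(B\subseteq K).$$

Write $x_i$ for $x_{\{i\}}$, and put $\xi=(1-\gamma u)/2$. Let $f(u)=1-2u$ if $C\ge2$ or the mapping is known. Otherwise let $f(u)=\max\{1-2u,m\xi\}$.

We will compare the regret on $K$ with

$$\frac{f(u)\,\Delta\ln T}{D}=\frac{2g^2}{F}\,f(u)\,\frac{\ln T}{\Delta}.\tag{A.2}$$

Integrating (A.2) against (A.1) and summing over swap pairs gives the coefficient $4\Lambda\int_0^{1/2}f$ of $\ln^2T$. This is $\Lambda$ in the first case and, by (1), $\Lambda\phi_\gamma(m)$ in the second.

### A.2 The Posterior

Let $\omega$ be the true instance, with mapping $M$. For another instance $\omega'$ and a mapping $M'$, define

$$d_t(\omega')=\sum_{i,S}k_t(i,S)\,\kappa_S(\theta^i,\theta'^i),\qquad W_t(M')=\prod_{B\in M'}\prod_{v=1}^N(1+n_t(B,v))^{-1/2}.$$

Refining a mapping cannot increase $W_t$. Write $M'\wedge M$ for the common refinement. For a nonempty subset $B$ of a cluster $K$, let $M_B$ be obtained from $M$ by making $B$ its own cluster, so that $M_K=M$.

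**Lemma 2.** *Let the true instances have a fixed mapping and converge to an interior instance whose clusters differ in every coordinate. Under any policies, the following hold for all $t\le T+1$ with probability tending to one.*

*(a) Every measurable set $E$ of instances with mapping $M'$ satisfies*

$$\Pi_t(E)\le T^{o(1)}\,\frac{W_t(M'\wedge M)}{W_t(M)}\,\exp\big(-(1-o(1))\inf\nolimits_Ed_t\big).$$

*(b) Let $\bar\theta$ converge to an interior point, with $\kappa_S(\theta^K,\bar\theta)\le1/2$ for all $S$. Let $\bar\omega$ have mapping $M_B$, assign $\bar\theta$ to $B$, and agree with $\omega$ elsewhere. Let $Q$ be the box around $\bar\omega$ with half-width $c_1(1+n_t(B',v))^{-1/2}$ in coordinate $v$ of each $B'\in M_B$, for a sufficiently small fixed $c_1$. Every measurable $E\subseteq Q$ satisfies*

$$\Pi_t(E)\ge T^{-o(1)}\,\frac{\operatorname{vol}E}{\operatorname{vol}Q}\,\frac{W_t(M_B)}{W_t(M)}\,\exp\big(-(1+o(1))d_t(\bar\omega)\big).$$

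*Proof.* Put $\eta=(\ln T)^{-1/2}$.

*Likelihood.* The outcomes of successive offers of $S$ to $i$ are independent with law $P=P_S(\cdot\mid\theta^i)$, whose masses are at least $c$. Let $\hat P_n$ be the empirical law of the first $n$ outcomes. Apply the maximal Hoeffding inequality on dyadic ranges of $n$. With probability tending to one, $|\hat P_n-P|\le(\ln T)^{1/8}n^{-1/2}$ for all $i$, $S$ and $n\le T$.

Put $z_y=P_S(y\mid\theta'^i)/P(y)$ and $\psi(z)=z-1-\ln z\ge0$. The log-likelihood ratio of these $n$ outcomes is

$$-n\sum_y\hat P_n(y)\psi(z_y)+n\sum_y(\hat P_n(y)-P(y))(z_y-1).$$

The second term has absolute value at most $A(\ln T)^{1/8}\sqrt{n\kappa_S}\le\eta n\kappa_S+o(\ln T)$. If $n\ge\sqrt{\ln T}$, the first term is $-(1+o(1))n\,\mathrm{KL}$. Otherwise it lies in $[-An\,\mathrm{KL},0]$, and $n\kappa_S=o(\ln T)$.

The full likelihood ratio $L_t$ of $\omega'$ to $\omega$ therefore satisfies

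$$L_t\le T^{o(1)}e^{-(1-o(1))d_t}.$$

Wherever no divergence is truncated, it also satisfies $L_t\ge T^{-o(1)}e^{-(1+o(1))d_t}$.

*Upper integrals.* We have $d_t(\omega')\ge c\sum_{i,v}n_t(i,v)(\theta'^i_v-\theta^i_v)^2$. Gaussian integration bounds the prior integral of $e^{-\eta d_t}$ over instances with mapping $M'$ by $T^{o(1)}W_t(M')$.

Fix $\omega'\in E$, a cluster $B\in M'$ and a product $v$. The value $\theta'^B_v$ is at distance at least $c$ from $\theta^{K'}_v$ for all but at most one true cluster $K'$. Each such cluster has $n_t(B\cap K',v)\le Ad_t(\omega')$. The remaining one has $n_t(B\cap K',v)\le n_t(B,v)$. With $d^*=\inf_Ed_t$, it follows that

$$W_t(M')\le(1+Ad^*)^A\,W_t(M'\wedge M)\le T^{o(1)}e^{\eta d^*}W_t(M'\wedge M).$$

The prior integral of $L_t$ over $E$ is thus at most $T^{o(1)}W_t(M'\wedge M)e^{-(1-o(1))d^*}$.

*Lower integrals.* No divergence is truncated on $Q$. There, Taylor's theorem and the quadratic lower bound on $\kappa_S$ give

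$$\kappa_S(\theta^i,\theta'^i)\le(1+\eta)\kappa_S(\theta^i,\bar\theta^i)+A\eta^{-1}|\theta'^i_S-\bar\theta^i_S|^2,$$

where $\bar\theta^i$ is the vector of $i$ under $\bar\omega$. Summing gives $d_t\le(1+\eta)d_t(\bar\omega)+A/\eta$ on $Q$. The prior mass of $E$ is at least $cW_t(M_B)\operatorname{vol}E/\operatorname{vol}Q$.

Apply the upper integrals to all mappings, and the lower integral with $\bar\omega=\omega$. The normalizing constant of the posterior is then $T^{\pm o(1)}W_t(M)$. Dividing by it proves (a) and (b). ∎

For a local sequence, fix a convex neighborhood $\mathcal U$ of $\theta^0$ on which $\partial_lG\ge c$, $\partial_jG\le-c$, and every assortment other than $S$ and $S'$ has gap at least $c$. Recall that $U=S\cap S'$.

**Lemma 3.** *Consider a local sequence, the event of Lemma 2, and $i\in B\subseteq K$.*

*(a) $\Pi_t(\theta'^i\in\mathcal U)\ge T^{-o(1)}$.*

*(b) If $1+n_t(i,v)\ge tT^{-o(1)}$ for all $v\in U$, then $\Pi_t(\theta'^i\in\mathcal U,\ G(\theta'^i)>\Delta)\ge T^{-o(1)}$.*

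*(c) Suppose also that $K$ has received at most $\Delta^{-2}$ offers other than $S$ and $S'$. Then, for each fixed $\zeta\ge0$,*

$$\Pi_t\big(\theta'^i\in\mathcal U,\ G(\theta'^i)<-\zeta\Delta\big)\ge\frac{W_t(M_B)}{W_t(M)}\,T^{-(1+o(1))(1+\zeta)^2x_B(t)-o(1)}.$$

*Proof.* For (a), use Lemma 2(b) with $\bar\omega=\omega$ and $E=Q$.

For (b), restrict the coordinates of cluster $K$ within this box. Put coordinate $l$ in the top quarter of its interval and coordinate $j$ in the bottom half. Keep the coordinates in $U$ within $c_2t^{-1/2}$ of the center. Every half-width is at least $c_1t^{-1/2}$, so for small $c_2$ the value of $G$ exceeds its value at the center. This subset has relative volume $T^{-o(1)}$.

For (c), obtain $\bar\theta$ from $\theta^K$ by raising coordinate $j$ until $G=-\zeta\Delta$. The increase is $(1+\zeta+o(1))\Delta/g$. Since $j\notin S$,

$$d_t(\bar\omega)\le(1+o(1))(1+\zeta)^2x_B(t)\ln T+A.$$

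Now use the construction in (b) for cluster $B$, with the directions reversed. ∎

### A.3 The Lower Bound

In this subsection $\gamma=N+4$. Define the posterior cost of the best final decisions by

$$\rho=\sum_i\min_{S''}\int\Delta_{S''}(\theta'^i)\,d\Pi_{T+1}.$$

As a function of time, each summand is a minimum of martingales, hence a supermartingale. Every period therefore has expected regret at least $(\min_ip_i)\,\mathbb E\rho$, and

$$\mathrm{BR}^\pi(T)\ge cT\,\mathbb E\rho.\tag{A.3}$$

Take any policies, and pass to a sequence of horizons that realizes $\liminf\mathrm{BR}/\ln^2T$. We may assume $\mathrm{BR}\le\ln^3T$.

Fix a local sequence and $\varepsilon>0$. Let $\mathcal E$ be the event that the sum of gaps incurred on $K$ is at most $(f(u)-\varepsilon)\Delta\ln T/D$. On $\mathcal E$, we have $x_K(T+1)\le f(u)-\varepsilon$, and $K$ receives at most $A\ln T/\Delta$ offers other than $S$ and $S'$. Outside an event of vanishing probability, each $i\in K$ then receives $S$ at least $cT$ times. So Lemma 3 applies at $t=T+1$.

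If $f(u)=1-2u$, take $B=K$. Otherwise $C=1$ and $m\ge3$, and we take $B=\{i\}$ with $x_i\le\xi-\varepsilon/m$. Profile $i$ has seen $l$ at most $T$ times, $j$ at most $T^{2u+o(1)}$ times, and each other product at most $T^{u+o(1)}$ times. Hence

$$\frac{W_t(M_B)}{W_t(M)}\ge\prod_v(1+n_t(i,v))^{-1/2}\ge T^{-1/2-Nu/2-o(1)}.$$

In either case, for small fixed $\zeta>0$, the probability in Lemma 3(c) is at least $T^{2u-1+\varepsilon/(2m)}$. On that set of instances, $S$ loses at least $\zeta\Delta$. On the set in Lemma 3(b), every other assortment loses at least $\Delta$. Thus $\rho\ge T^{u-1+\varepsilon'}$ for some $\varepsilon'>0$. Markov's inequality gives

$$\mathbb P(\mathcal E\mid\omega_T)\le o(1)+T^{-\varepsilon'}Y_T,\qquad Y_T:=T\Delta\,\mathbb E[\rho\mid\omega_T].$$

Set $Y_T=0$ outside the region of Section A.1. By (A.1) and (A.3), the integral of $Y_T$ over $u$, $\theta_{-j}$ and the other clusters' vectors is at most $A\ln^2T$. Along a further subsequence, $Y_T/\ln^3T\to0$ almost everywhere.

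For almost every local sequence, therefore, $\mathbb P(\mathcal E\mid\omega_T)\to0$ for every $\varepsilon>0$. The expected regret on $K$ is then at least $1-o(1)$ times (A.2). Fatou's lemma yields

$$\liminf_{T\to\infty}\frac{\mathrm{BR}^*(T)}{\ln^2T}\ge\Lambda\,\mathbb E\sum_{K\in M}4\int_0^{1/2}f(u)\,du.\tag{A.4}$$

### A.4 Reducing the Upper Bound to Local Sequences

We treat DC, with $\gamma=6$, and ADC, with $\gamma=N+4$, together. Draw a posterior sample $\tilde\omega$ in every period, including audits. Let $\theta$ and $\tilde\theta$ be the true and sampled vectors of the arriving profile, with optimal assortments $S^*$ and $\tilde S$. Given the history and the arrival, $\omega$ and $\tilde\omega$ are independent and identically distributed.

**Audits.** A profile has at most $N\sqrt{k^{(2)}}$ audits, and $k^{(2)}$ is at most the largest count of a suboptimal product. For $k\le T$, $\delta>0$ and $\eta=(\ln T)^{-1/2}$,

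$$\sqrt k\le\eta\delta k+\eta^{-1}\min\{1/\delta,\sqrt T\}.$$

Apply this with $k$ the count and $\delta$ the gap of each suboptimal product. By Lemma 1,

$$\mathbb E[\text{number of audits}]\le A\eta\,\mathrm{BR}(T)+A\ln^{3/2}T.\tag{A.5}$$

The first term can be absorbed into $\mathrm{BR}(T)$, so it suffices to bound the regret of the non-audit periods.

**Adding or removing one product.** Periods with $\{S^*,\tilde S\}=\{V,V\cup\{v\}\}$, where $v\notin V$, occur only under MNL demand with $C\ge2$. We show that they cost $O(\ln T)$.

Fix the profile, $V$ and $v$, and put $z(\theta)=R_V(\theta)-r_v$. The difference $R_V-R_{V\cup\{v\}}$ is a bounded positive multiple of $z$. In these periods, $z(\theta)$ and $z(\tilde\theta)$ therefore have opposite signs.

Suppose the two assortments have been offered $n$ times in total. Estimate $z$ by fitting a vector in $\Theta$ to the outcome frequencies of the one offered more often. Let $e$ and $\tilde e$ be the distances of $z(\theta)$ and $z(\tilde\theta)$ from this estimate. The maximal Hoeffding inequality gives $e\le e_n$ for random variables satisfying $\mathbb P(e_n>x\mid\omega)\le A\exp(-cnx^2)$.

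We have $|z(\theta)|\le e+\tilde e$, and the period's regret is at most $A(e+\tilde e)$. By symmetry, we may restrict to $\tilde e\le e$ at the cost of a factor of two. Each such period increases $n$. Since $H_0(|z|\le x)\le Ax$, the total cost is at most

$$A+A\sum_{n=1}^T\mathbb E\big[e_n\mathbf 1\{|z(\theta)|\le2e_n\}\big]\le A+A\sum_{n=1}^T\frac{\mathbb E\exp(-cnz(\theta)^2)}{\sqrt n}\le A\ln T.$$

**The remaining periods.** Order the assortments by $k_t(i_t,\cdot)$, breaking ties by a fixed rule, and write $\prec$ for this order. Exchanging $\omega$ and $\tilde\omega$ on the event $S^*\prec\tilde S$ shows that, in expectation, the regret of the remaining periods may be replaced by

$$X_t=\big(\Delta_{\tilde S}(\theta)+\Delta_{S^*}(\tilde\theta)\big)\,\mathbf 1\{\tilde S\prec S^*\}.$$

Set $X_t=0$ in the periods already treated. Also set $X_t=0$ unless both instances match every empirical outcome frequency to within $\sqrt{2\ln T/k}$, where $k$ is the corresponding count. By Hoeffding's inequality and symmetry, this changes the expected total by $O(1)$.

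The sum of the two gaps equals $[R_{S^*}(\theta)-R_{S^*}(\tilde\theta)]+[R_{\tilde S}(\tilde\theta)-R_{\tilde S}(\theta)]$. Since $\tilde S$ has the smaller count,

$$X_t\le A\sqrt{\ln T/(1+k_t(i_t,\tilde S))}.\tag{A.6}$$

A nonzero $X_t$ is at least the true gap of $\tilde S$, and its period increases the count of $\tilde S$. For every $i$ and every suboptimal $S'$, it follows on every sample path that

$$\sum_{t:\,i_t=i,\ \tilde S=S'}X_t\le A\min\Big\{\frac{\ln T}{\Delta_{S'}(\theta^i)},\ \sqrt{T\ln T}\Big\}.\tag{A.7}$$

By Lemma 1, nonadjacent assortments contribute $O(\ln T)$ in expectation. So do gaps above $x_0$ or below $T^{-1/2}$. On what remains, (A.7) bounds the integrand against (A.1) by $A\ln^2T$. By the reverse Fatou lemma, the upper bound with coefficient $4\Lambda\int f$ per cluster follows from the next result.

**Lemma 4.** *Suppose $C\ge2$, or arrivals are uniform, or the mapping is known. Along a local sequence, for every $\delta>0$, with probability tending to one,*

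$$\sum_{t:\,i_t\in K,\ \tilde S=S'}X_t\le(f(u)+\delta)\,\frac{\Delta\ln T}{D}\qquad\text{and}\qquad x_K(T+1)\ge f(u)-\delta.$$

### A.5 Proof of Lemma 4

We use one counting fact repeatedly. Let $J_t$ be adapted indicators with conditional probabilities $b_t$. With probability at least $1-2/T$, all partial sums satisfy

$$\tfrac12\sum b_t-\ln T\le\sum J_t\le2\sum b_t+\ln T.\tag{A.8}$$

This follows from Ville's inequality applied to $\exp\sum(J_t-2b_t)$ and $\exp\sum(b_t/2-J_t)$. We work on the event of Lemma 2 and finitely many events of the form (A.8). Throughout, $i\in K$, and $q_t(i)$ is the posterior probability that $S'$ is optimal for $i$.

**Step 1: Orders of the counts.** Profile $i$ has at most $N\sqrt t$ audits before period $t$. Lemma 3(a) and (A.8) give $1+k_t(i,S)+k_t(i,S')\ge tT^{-o(1)}$. The hypothesis of Lemma 3(b) therefore holds. Apply part (b), and part (c) with $B=K$ and $\zeta=0$, to obtain

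$$1+k_t(i,S)\ge tT^{-o(1)}\ \text{ for all }t,\qquad 1+k_t(i,S')\ge tT^{-o(1)}\ \text{ for }t\le\Delta^{-2}.$$

If $S''\ne S$ is optimal for $i$ under another instance, then $R_S$ or $R_{S''}$ differs from its true value by at least $\Delta_{S''}/2$. Lemma 2(a) gives

$$\Pi_t(S''\text{ is optimal for }i)\le T^{o(1)}\exp\big(-c\Delta_{S''}^2\min\{k_t(i,S),k_t(i,S'')\}\big).\tag{A.9}$$

This is at most $T^{-2}$ once both counts exceed $\ln^2T/\Delta_{S''}^2$. Hence $i$ receives at most $T^{o(1)}/\Delta_{S''}^2$ non-audit offers of $S''$.

Under ADC, it follows that $k^{(2)}\le T^{2u+o(1)}+\sqrt{k^{(2)}}$, so $i$ has at most $T^{u+o(1)}$ audits. Under either policy, (A.8) then gives

$$\sum_{t\le T}q_t(i)\le T^{2u+o(1)}.\tag{A.10}$$

Fix a small $\varepsilon>0$. By (A.9), there is $c_3>0$ such that

$$q_t(i)\le T^{-c_3\varepsilon}\quad\text{if }k_t(i,S')\le k_t(i,S)\text{ and }x_i(t)\ge\varepsilon.\tag{A.11}$$

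Put $t_0=\lceil T^{2u+c_3\varepsilon/2}\rceil$, which is below $T/2$ for small $\varepsilon$. For $t\ge t_0$, up to factors $T^{\pm o(1)}$,

$$1+n_t(i,v)=\begin{cases}t,&v\in S,\\ T^{2u},&v=j,\\ 1\text{ under DC},\ \ T^u\text{ under ADC},&\text{otherwise.}\end{cases}$$

For the lower bound under ADC, note that $k^{(2)}\ge T^{2u-o(1)}$ after time $\Delta^{-2}$. Profile $i$ has a non-audit period between that time and $t_0$. In that period, all its counts are at least $\lfloor\sqrt{k^{(2)}}\rfloor$.

Define

$$\beta_t=t^{-C/2}\,T^{-(\gamma-4)u/2}.$$

For $t\ge t_0$, every refinement $M''$ of $M$ that splits $K$ has $W_t(M'')/W_t(M)\le T^{o(1)}\beta_t$. If $m\ge2$, the ratio for $M_{\{i\}}$ is $T^{\pm o(1)}\beta_t$.

**Step 2: Posterior probabilities for $t\ge t_0$.** Call an instance *joint* if its mapping keeps all of $K$ in one cluster, and *split* otherwise. Fix $\zeta\ge0$.

Suppose $G(\theta'^i)\le-\zeta\Delta$ and $d_t(\omega')\le\ln^2T$. By Step 1, the coordinates of $\theta'^i$ in $S$ are within $o(\Delta)$ of the truth, and coordinate $j$ is within $o(1)$. Expanding $G$ and then the divergence gives

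$$\theta'^i_j-\theta^i_j\ge(1+\zeta-o(1))\Delta/g,\qquad\kappa_{S'}(\theta^i,\theta'^i)\ge(1-o(1))(1+\zeta)^2D.$$

For a joint instance, the same bound holds for every profile in $K$. By Lemma 2(a), instances with $d_t>\ln^2T$ have posterior probability $o(T^{-2})$. The same lemma thus gives

$$\begin{aligned}\Pi_t(\text{joint},\ G(\theta'^i)\le-\zeta\Delta)&\le T^{-(1+\zeta)^2x_K+o(1)}+T^{-2},\\ \Pi_t(\text{split},\ G(\theta'^i)\le-\zeta\Delta)&\le\beta_tT^{-(1+\zeta)^2x_i+o(1)}+T^{-2}.\end{aligned}\tag{A.12}$$

Lemma 3(c) with $\zeta=0$ gives

$$q_t(i)+T^{-2}\ge T^{-x_K-o(1)},\qquad q_t(i)+T^{-2}\ge\beta_tT^{-x_i-o(1)}.\tag{A.13}$$

The second inequality applies when $m\ge2$ and the mapping is unknown. Otherwise there are no split instances. In (A.12) and (A.13), the terms $T^{-2}$ cover values of $x_K$ or $x_i$ above $3$.

**Step 3: Negligible offers.** Consider the non-audit offers of $S'$ to profiles $i\in K$. Label each joint or split according to the sampled instance. Call it *negligible* if one of the following holds.

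1. $t<t_0$, $S'\prec S$ and $x_i\ge\varepsilon$.
2. $t\ge t_0$, $x_i\ge\varepsilon$ and $G(\tilde\theta)\le-\varepsilon\Delta$.
3. $t\ge t_0$, the offer is joint, and $x_K\ge1-2u+\varepsilon$.
4. $t\ge t_0$, the offer is split, and either $C\ge2$ or $x_i\ge\xi+\varepsilon$.
5. $t\ge t_0$, the offer is split, and $x_i\ge x_{i'}+\varepsilon$ for some $i'\in K$.

In each case, the conditional probabilities sum to at most $T^{2u-\varepsilon'}$ for some $\varepsilon'>0$:

- Case 1 follows from (A.11) and the choice of $t_0$.
- In case 2, (A.12) and (A.13) bound the probability by $T^{-2\varepsilon^2+o(1)}q_t(i)+AT^{-2}$. Now use (A.10).
- Case 3 follows from (A.12).
- In case 4, use (A.12). We have $\sum_t\beta_t\le1$ if $C\ge2$, and $\sum_t\beta_t\le2T^{\xi+2u}$ if $C=1$.
- In case 5, (A.12) and (A.13) bound the probability by $T^{-\varepsilon+o(1)}q_t(i')+AT^{-2}$. Use (A.10) again.

By (A.8), negligible offers and audits in $K$ together number at most $\Delta^{-2}$. They change each $x_i$ by $o(1)$. Call the other non-audit offers of $S'$ to $K$ at times $t\ge t_0$ *ordinary*.

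**Step 4: Counting ordinary offers.** Put $z_i(t)=x_i(t)-x_i(t_0)$. We claim that

$$\sum_{i\in K}z_i(T+1)\le f(u)+A\varepsilon.\tag{A.14}$$

If $C\ge2$, $m=1$ or the mapping is known, every ordinary offer is joint and has $x_K<1-2u+\varepsilon$. The claim follows.

Otherwise arrivals are uniform. The event that the sample is joint and makes $S'$ optimal for $K$ does not depend on the arriving profile. For two profiles in $K$, count their arrivals since $t_0$ at which this event occurs. The difference of the two counts is a martingale. By (A.10), its predictable variation is at most $T^{2u+o(1)}$. Stop it when the variation reaches $T^{3u}$ and apply Doob's inequality. With probability tending to one, it stays below $\Delta^{-2}$ in absolute value. Over any interval after $t_0$, joint offers therefore increase all the $x_i$ equally, up to $o(1)$.

It follows that

$$z_i(t)\le x_{i'}(t)+\varepsilon+o(1)\qquad(i,i'\in K,\ t\ge t_0).\tag{A.15}$$

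Indeed, this holds at $t_0$. By case 5, it also holds at every ordinary split offer to $i$. Since the most recent such time, $z_i$ has grown only through joint offers, up to $o(1)$, and $x_{i'}$ has grown at least as much, up to $o(1)$.

Consider the last ordinary offer; if there is none, (A.14) is immediate. If it is joint, then $\sum_iz_i\le x_K<1-2u+\varepsilon$ at that time. If it is a split offer to $i'$, then $x_{i'}<\xi+\varepsilon$, and (A.15) gives $\sum_iz_i\le m\xi+2m\varepsilon+o(1)$. Later growth is $o(1)$. This proves (A.14).

**Step 5: Summing.** We divide the periods in the lemma's sum into three groups.

- By (A.6), periods with $x_i<\varepsilon$ contribute at most $A\sqrt\varepsilon\,\ln T/\Delta$.
- Each negligible offer with $x_i\ge\varepsilon$ contributes at most $A\Delta/\sqrt\varepsilon$. Together they contribute $o(\ln T/\Delta)$.
- Every other period with $X_t>0$ is an ordinary offer, by case 1. It has $X_t=\Delta-G(\tilde\theta)\le(1+\varepsilon)\Delta$, by case 2. By (A.14), there are at most $(f(u)+A\varepsilon)\ln T/D$ such periods.

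Taking $\varepsilon$ small proves the first assertion.

For the second, sum (A.13) over $T/2\le t\le T$ and compare with (A.10). Since the counts are nondecreasing, $x_K(T+1)\ge1-2u-o(1)$. When $C=1$, $m\ge2$ and the mapping is unknown, we also get $x_i(T+1)\ge\xi-o(1)$ for every $i\in K$. Hence $x_K(T+1)\ge f(u)-o(1)$. ∎

### A.6 Proofs of the Main Results

**Proof of Proposition 1.** Condition on the mapping. Sections A.2–A.5 apply to a prior concentrated on one mapping, using only $B=K$ and joint instances. They give the coefficient $\Lambda$ for each cluster, which proves the first limit.

The regret of a data-intensive policy depends only on the marginal law $H_0$ of each profile. It is therefore unchanged if every profile is its own cluster. Under that prior, the optimal coefficient is $\Lambda I$. It is attained by DC, which is then data-intensive. ∎

**Proof of Theorem 1.** Here $f(u)=1-2u$. The lower bound is (A.4). Section A.4 and Lemma 4 give the matching upper bound for DC. ∎

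**Proof of Theorem 2.** The lower bound in (i) follows from (A.4) and (1). Under uniform arrivals, Section A.4 and Lemma 4 give the upper bounds for ADC, with $\gamma=N+4$, and for DC, with $\gamma=6$.

By the second assertion of Lemma 4, the expected regret of DC on $K$ is at least $1-o(1)$ times (A.2) with $\gamma=6$. Fatou's lemma gives the matching lower bound for DC. Appendix B gives the upper bound in (i) for unequal arrival probabilities. ∎

**Proof of Theorem 3.** Take unit prices. We may assume $\liminf\mathrm{BR}^{\mathrm{AVG}}(T)/T=0$, since otherwise the claim is immediate. By Fatou's lemma, each profile is then almost surely offered its best product infinitely often.

The infinite history therefore determines $\max_v\theta^i_v$ for every $i$. It also determines the mapping, because two profiles almost surely share a cluster exactly when these maxima agree. By Lévy's zero–one law, the posterior probability of the true mapping tends to one almost surely.

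Now let $M$ have a single cluster. Take an interior vector $\theta$ with distinct coordinates for which these almost-sure statements hold. Let $l$ and $j$ be its best and second-best products. Require $\mathrm{kl}(\theta_j,\theta_l)<1/2$, where $\mathrm{kl}$ is the Bernoulli divergence. Such instances have positive prior probability.

Fix a small $\varepsilon>0$. Let $\tilde\theta$ be the draw associated with the true mapping, and let $n_v$ be the pooled count of product $v$. Eventually, every averaged index is within $\varepsilon$ of $\tilde\theta_v$. Offering $v\ne l$ then requires

$$\tilde\theta_l<\theta_l-\varepsilon\qquad\text{or}\qquad\tilde\theta_v\ge\theta_l-3\varepsilon.$$

Given $M$, each coordinate's posterior density is within constant factors of its normalized binomial likelihood. Suppose $v$ is offered infinitely often. By the strong law, the two events eventually have conditional probabilities at most $e^{-c_\varepsilon n_l}$ and $\exp(-n_v\,\mathrm{kl}(\theta_v,\theta_l-4\varepsilon))$, respectively, for some $c_\varepsilon>0$.

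Both bounds tend to zero, so $n_l/t\to1$. By the conditional Borel–Cantelli lemma, the first event occurs finitely often. The second occurs finitely often in periods with $n_v\ge(1+\varepsilon)\ln t/\mathrm{kl}(\theta_v,\theta_l-4\varepsilon)$. Letting $\varepsilon\downarrow0$, we obtain almost surely

$$\limsup_{t\to\infty}\frac{n_v}{\ln t}\le\frac1{\mathrm{kl}(\theta_v,\theta_l)}\qquad(v\ne l).$$

With probability tending to one, some profile $i$ therefore satisfies

$$n_{T+1}(i,j)\le\frac{(1+\varepsilon)\ln T}{I\,\mathrm{kl}(\theta_j,\theta_l)},\qquad\frac{W_{T+1}(M_{\{i\}})}{W_{T+1}(M)}\ge T^{-1/2-o(1)}.$$

Apply Lemma 2(b) with $B=\{i\}$, $c_1\le\varepsilon$, and coordinate $j$ raised to $\theta_l+3\varepsilon$. The posterior probability that $j$ beats $l$ by at least $\varepsilon$ for profile $i$ is at least $T^{-1/2-1/I-A\varepsilon}$. Apply it again with $\bar\omega=\omega$. The posterior probability that $l$ beats every other product by at least $\varepsilon$ is at least $T^{-o(1)}$.

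Hence $\rho\ge\varepsilon T^{-1/2-1/I-A\varepsilon}$ with probability tending to one. Since $\varepsilon$ is arbitrary, $T^{1/2+1/I+\delta}\,\mathbb E[\rho\mid\omega]\to\infty$ for every $\delta>0$. Fatou's lemma and (A.3) complete the proof. ∎

## B Extension to Unequal Arrival Probabilities

Let $C=1$. Independently mark each customer of profile $i$ as *active* with probability $\min_{i'}p_{i'}/p_i$. Serve active customers with ADC, using only active customers' data. Offer every other customer the product $\hat S$ with the highest posterior probability of being optimal for their profile, based on the same data.

The active customers' profiles are independent and uniform, and there are at most $T$ active customers. Their regret is covered by the bound for uniform arrivals.

The expected number of other customers between consecutive active ones is bounded, independently of the instance and the active history. Their total regret is thus at most

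$$A\,\mathbb E\sum_{t\le T}\Delta_{\hat S}(\theta^{i_t}),$$

computed along a run of ADC with uniform arrivals. We show that this is $o(\ln^2T)$.

By (A.5), audit periods contribute $O(\ln^{3/2}T)$. In any other period, $\tilde S=\hat S$ with conditional probability at least $1/N$, independently of $\omega$. The exchange argument of Section A.4 therefore bounds their expected contribution by $N\,\mathbb E\sum_tX'_t+O(1)$, where

$$X'_t=\big(\Delta_{\tilde S}(\theta)\mathbf 1\{\tilde S=\hat S\}+\Delta_{S^*}(\tilde\theta)\big)\mathbf 1\{X_t>0\}\le X_t.$$

Since $X'_t\le X_t$, the reduction to local sequences applies. The first two groups in Step 5 contribute at most $(A\sqrt\varepsilon+o(1))\ln T/\Delta$.

In the third group, (A.11) gives $q_t(i)<1/N$, so $S'\ne\hat S$. Case 2 then gives $X'_t\le\varepsilon\Delta$, and the group contains at most $A\ln T/\Delta^2$ periods. Letting $\varepsilon\downarrow0$ and applying dominated convergence gives $\mathbb E\sum_tX'_t=o(\ln^2T)$. This policy therefore attains the limit in Theorem 2(i). ∎
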